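\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\eb}{\mathbf e}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}

\title{A short proof of the representation theorem\\ of Generalized Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the basic theorem of Generalized Factor Analysis (GFA): an infinite covariance matrix has a GFA decomposition of rank $q$ if and only if exactly $q$ eigenvalues of its finite sections diverge, and the decomposition is then unique. The factors are obtained by a single orthogonal projection. They span the orthogonal complement of the random variables whose covariances with the observations are {\em square summable}, and one estimate shows that these variables form a closed subspace. For stationary sequences the same subspace relates the GFA model to the Wold decomposition in a few lines.
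\end{abstract}

\section{Introduction}\label{sec:intro}

A GFA model explains an infinite family of random variables by finitely many common factors plus a weakly correlated noise. Bottegal and Picci \cite{BP} use these models to separate the collective motion of a large ensemble from the fluctuations of its members. Their theory rests on a criterion which goes back to Chamberlain and Rothschild \cite{CR}: a model with $q$ factors exists precisely when $q$ eigenvalues of the covariance diverge and the others stay bounded.

The difficult half of the criterion is to produce the factors from the eigenvalues. The usual candidates are the leading principal components of the first $n$ observations, but these need not converge. In this paper we describe instead the variables which should be {\em uncorrelated} with the factors. These can be written down at the outset, with no limiting procedure.

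\subsection{Problem statement and scope}

Let $H$ be the Hilbert space of all real zero-mean random variables of finite variance on a given probability space, with $\langle\ub,\vb\rangle=\E\ub\vb$ and norm $\|\cdot\|$. Orthogonal complements are taken in $H$, and $H(\vb)$ is the closed span of a family $\vb$. Euclidean and $\ell^2$ norms are written $\|\cdot\|_2$.

We are given an infinite column $\yb=\{\yb(k)\,;\,k\ge1\}$ of elements of $H$, with covariance $\Sigma=\E\yb\yb^\top$. Every infinite covariance matrix arises in this way. The first $n$ components form a vector $\yb^n$ with covariance $\Sigma_n$, which may be singular. Its eigenvalues are $\lambda_1(\Sigma_n)\ge\lambda_2(\Sigma_n)\ge\cdots$, continued by zeros. By interlacing they increase with $n$, to limits $\lambda_k(\Sigma)\in[0,+\infty]$. We put $\lambda_0:=+\infty$.

The following notions are those of \cite{FL,BP}. For $a\in\ell^2$, $a^\top\yb$ is the mean-square sum of the series $\sum_k a(k)\yb(k)$, when it exists. A sequence $\{a_n\}$ of such weights is an {\em averaging sequence} (AS) if $\|a_n\|_2\to0$. The limits of the form $\lim_n a_n^\top\yb$, with $\{a_n\}$ an AS, make up the {\em aggregation subspace} $\Fc(\yb)$. If $a_n^\top\yb\to0$ for every AS, then $\yb$ is {\em idiosyncratic}.

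For $F\in\Rbb^{\infty\times q}$ let $F_n$ consist of the first $n$ rows, and let $d_{i,n}$ be the distance of the $i$-th column of $F_n$ from the span of the other columns. The columns of $F$ are {\em strongly linearly independent} if $d_{i,n}\to\infty$ for $i=1,\ldots,q$. For $q=0$ the condition is void.

\begin{definition}
A {\em GFA decomposition of rank $q$} of $\Sigma$ is an identity
\begin{equation}\label{dec}
\Sigma=FF^\top+\tilde\Sigma ,
\end{equation}
where $F\in\Rbb^{\infty\times q}$ has strongly linearly independent columns and $\tilde\Sigma$ is a bounded operator on $\ell^2$. A {\em GFA representation with $q$ factors} of $\yb$ is an identity
\begin{equation}\label{rep}
\yb=F\xb+\tilde\yb,\qquad \E\xb\xb^\top=I_q,\qquad \E\tilde\yb\xb^\top=0,
\end{equation}
with $F$ as above and $\tilde\yb$ idiosyncratic. It is {\em internal} if the components of $\xb$ and $\tilde\yb$ lie in $H(\yb)$.
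\end{definition}

Our goal is the existence and uniqueness theorem \cite[Theorem 5.1]{BP}, together with the construction of the factors \cite[Proposition 5.1]{BP} and the theorem on stationary sequences \cite[Theorem 5.2]{BP}. No result from the factor analysis literature is used. Besides projections and the spectral theorem in finite dimensions, the main proof needs only Weyl's inequalities \cite[Section 4.3]{HJ}: for symmetric matrices $A$ and $B$, $|\lambda_k(A)-\lambda_k(B)|$ is at most the operator norm of $A-B$, and $A\ge B$ implies $\lambda_k(A)\ge\lambda_k(B)$.

\subsection{Structure of the paper}

Section~\ref{sec:review} recalls the earlier proofs. Section~\ref{sec:load} restates the two requirements of a GFA model in terms of $\ell^2$ and introduces the subspace on which the argument is based. Section~\ref{sec:main} proves the theorem and then treats stationary sequences. Two routine verifications are in the appendix.

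\section{A short review of earlier proofs}\label{sec:review}

The eigenvalue criterion first appeared in \cite[Theorem 4]{CR}, along with the convergence of the leading eigenvectors. Forni and Lippi \cite{FL} proved a dynamic version based on the aggregation subspace, and their method was carried over to functional data in \cite{TNH}. In \cite{BP} the criterion is presented as a consequence of separate characterizations of the two summands of \eqref{dec}, and the recovery of $F$ from the matrices $\Sigma_n$ is referred to \cite{CR}.

Recent complete proofs of the static theorem are those of Gersing \cite[Section 2.2.3]{G} and of Barigozzi and Hallin \cite[Proposition 1]{BH}. The latter define the factor space through limits of standardized combinations of exploding variance. The former, as summarized by Barigozzi and Gersing \cite[Section 2.2]{BG}, shows that the principal subspaces converge to $\Fc(\yb)$ and then builds a basis of the limit with a sequence of rotation matrices. In \cite{BG} this construction is simplified under stronger hypotheses, which include the convergence of $n^{-1}F_n^\top F_n$ to a positive definite matrix with distinct eigenvalues. A decomposition of the covariance alone can also be extracted from truncated eigenvector expansions by a diagonal subsequence, an argument which we attribute from memory to \cite{CR}. The factors must then be constructed separately.

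The proof below needs no convergence theorem for principal subspaces, no rotations and no subsequence of eigenvectors, and it makes no additional hypothesis. Some of its ingredients are known. The map $C$ of the next section is the analysis operator of frame theory, where projecting a sequence onto the closure of the domain of $C$ is a familiar step \cite{BS}. That projection is an instance of the canonical decomposition of forms and operators into closable and singular parts \cite{Simon,HSSS}. Estimates based on the gap between $\lambda_q$ and $\lambda_{q+1}$ are used in \cite{FL} to compare two principal subspaces. Our contribution is Lemma~\ref{lem:key}, which applies the gap to one fixed variable in the domain of $C$, and the resulting derivation of the theorem. We have not seen this argument elsewhere.

\section{Idiosyncratic sequences and square summable loadings}\label{sec:load}

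Both requirements of a GFA model can be expressed by membership in $\ell^2$. The next two lemmas contain Theorems 3.1 and 4.1 of \cite{BP}; for the first see also \cite[Theorem 1]{FL}. Their proofs are in the appendix.

\begin{lemma}\label{lem:idio}
A sequence $\tilde\yb$ is idiosyncratic if and only if its covariance is a bounded operator on $\ell^2$. In this case $\E\tilde\yb\zb\in\ell^2$ for every $\zb\in H$.
\end{lemma}

\begin{lemma}\label{lem:sli}
For $F\in\Rbb^{\infty\times q}$ the following are equivalent:
\begin{itemize}
\item[(a)] the columns of $F$ are strongly linearly independent;
\item[(b)] $\lambda_q(F_nF_n^\top)\to\infty$;
\item[(c)] $Fc\in\ell^2$ only for $c=0$.
\end{itemize}
\end{lemma}

Thus strong linear independence is ordinary linear independence modulo $\ell^2$.

\begin{definition}
The {\em loading vector} of $\zb\in H$ is $C\zb:=\E\yb\zb\in\Rbb^\infty$. Its first $n$ components are denoted by $C_n\zb$. We set
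\begin{equation}\label{D}
\Dc:=\{\zb\in H\,:\,C\zb\in\ell^2\}.
\end{equation}
\end{definition}

The set $\Dc$ is a linear subspace of $H$, in general not closed. The next example shows why it is relevant.

\begin{example}
Let $\yb(k)=\xb+\eb(k)$, where $\xb,\eb(1),\eb(2),\ldots$ are orthonormal. Then $C\zb$ is the constant sequence $\langle\xb,\zb\rangle$ plus a square summable sequence. Hence $\zb\in\Dc$ exactly when $\zb\perp\xb$, and the factor spans $\Dc^\perp$.
\end{example}

\section{Existence and uniqueness of GFA models}\label{sec:main}

Under the eigenvalue condition, a loading vector is either of infinite norm or subject to a uniform bound. This is the heart of the proof.

\begin{lemma}\label{lem:key}
If $\lambda_q(\Sigma)=\infty$ and $\lambda:=\lambda_{q+1}(\Sigma)<\infty$, then
\begin{equation}\label{key}
\|C\zb\|_2^2\le\lambda\|\zb\|^2\qquad\text{for all }\zb\in\Dc .
\end{equation}
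\end{lemma}
\begin{IEEEproof}
The adjoint of $C_n:H\to\Rbb^n$ is $a\mapsto a^\top\yb^n$, so $C_nC_n^*=\Sigma_n$. The finite rank operator $C_n^*C_n$ therefore has the same nonzero eigenvalues as $\Sigma_n$. Fix $\zb\in\Dc$. For large $n$ write $\zb=\ub_n+\vb_n$, where $\ub_n$ is the projection of $\zb$ onto the span of the $q$ leading eigenvectors of $C_n^*C_n$ (and $\ub_n=0$ if $q=0$). By the spectral theorem,
\begin{align*}
\lambda_q(\Sigma_n)\|\ub_n\|^2&\le\|C_n\zb\|_2^2\le\|C\zb\|_2^2<\infty,\\
\|C_n\vb_n\|_2^2&\le\lambda\|\vb_n\|^2\le\lambda\|\zb\|^2 .
\end{align*}
The first line gives $\ub_n\to0$, that is, $\vb_n\to\zb$. The second gives $\|C_m\vb_n\|_2^2\le\lambda\|\zb\|^2$ for $m\le n$. Let $n\to\infty$ and then $m\to\infty$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every integer $q\ge0$ the following are equivalent:
\begin{itemize}
\item[(i)] $\lambda_q(\Sigma)=\infty$ and $\lambda_{q+1}(\Sigma)<\infty$;
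\item[(ii)] $\yb$ has a GFA representation with $q$ factors;
\item[(iii)] $\Sigma$ has a GFA decomposition of rank $q$.
\end{itemize}
The decomposition is unique up to right multiplication of $F$ by a $q\times q$ orthogonal matrix.
\end{theorem}
\begin{IEEEproof}
{\em (ii)$\Rightarrow$(iii).} Take covariances in \eqref{rep} and use Lemma~\ref{lem:idio}.

{\em (iii)$\Rightarrow$(i).} By Weyl's inequality, the eigenvalues of $\Sigma_n$ and $F_nF_n^\top$ differ by at most $\|\tilde\Sigma\|$. The $q$-th eigenvalue of $F_nF_n^\top$ diverges by Lemma~\ref{lem:sli}, and the next one is zero.

{\em (i)$\Rightarrow$(ii).} Let $\lambda=\lambda_{q+1}(\Sigma)$. By Lemma~\ref{lem:key}, $\Dc$ is the intersection of the closed sets $\{\zb:\|C_m\zb\|_2^2\le\lambda\|\zb\|^2\}$. Hence it is closed, and $H=\Dc^\perp\oplus\Dc$.

Let $\xb$ be a column of $p$ orthonormal elements of $\Dc^\perp$, and put $F:=\E\yb\xb^\top$ and $\tilde\yb:=\yb-F\xb$. For $c\neq0$ the variable $c^\top\xb$ is not in $\Dc$, which says that $Fc=C(c^\top\xb)\notin\ell^2$. So the columns of $F$ are strongly linearly independent. Since $\tilde\yb\perp\xb$, we have $\Sigma_n\ge F_nF_n^\top$. Thus $\lambda_p(\Sigma)=\infty$, and $p\le q$.

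We may therefore take $\xb$ to be a basis of $\Dc^\perp$. For finitely supported $a$, the variable $\vb:=a^\top\tilde\yb$ is then the projection of $a^\top\yb$ onto $\Dc$, and \eqref{key} gives
\[
\|\vb\|^2=\langle a^\top\yb,\vb\rangle=a^\top C\vb\le\sqrt\lambda\,\|a\|_2\|\vb\| .
\]
Hence the covariance of $\tilde\yb$ has norm at most $\lambda$, and $\yb=F\xb+\tilde\yb$ is a GFA representation with $p$ factors. By the two implications already proved, exactly $p$ eigenvalues diverge. So $p=q$.

{\em Uniqueness.} Let $F$ and $G$ come from two decompositions. Both have $q$ columns, by (i). The matrix $FF^\top-GG^\top$ is bounded, so
\begin{equation}\label{mod}
FF^\top a\equiv GG^\top a\quad\text{for finitely supported }a,
\end{equation}
where $\equiv$ is equality of columns modulo $\ell^2$. As $G$ has rank $q$, the vector $G^\top a$ ranges over $\Rbb^q$. Hence $G\equiv FO$ for some $q\times q$ matrix $O$. Now \eqref{mod} reads $FF^\top a\equiv FOG^\top a$, and Lemma~\ref{lem:sli}(c) cancels $F$ to give $F^\top=OG^\top$. Then $G\equiv FO=GO^\top O$, and cancelling $G$ gives $O^\top O=I_q$. Thus $G=FO$, and the bounded parts coincide as well.
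\end{IEEEproof}

The proof also gives $\|\tilde\Sigma\|=\lambda_{q+1}(\Sigma)$. Positivity of $\tilde\Sigma$ was not assumed in \eqref{dec}; it follows from uniqueness.

\subsection{Identification of the factors}

The subspace $\Dc$ also settles the uniqueness of the random components. The link with $\Fc(\yb)$ is known \cite{FL,G}, and is obtained here by the usual least squares average.

\begin{proposition}\label{prop:id}
In every GFA representation of $\yb$,
\[
\Dc=H(\xb)^\perp\qquad\text{and}\qquad H(\xb)=\Dc^\perp=\Fc(\yb).
\]
Hence the representation is internal, and the components $F\xb$ and $\tilde\yb$ are unique.
\end{proposition}
\begin{IEEEproof}
We have $C\zb=F\,\E\xb\zb+\E\tilde\yb\zb$, and the last term is in $\ell^2$ by Lemma~\ref{lem:idio}. By Lemma~\ref{lem:sli}(c), $\zb\in\Dc$ if and only if $\E\xb\zb=0$. So $\Dc=H(\xb)^\perp$, and $F\xb$ is the projection of $\yb$ onto $\Dc^\perp$.

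For any AS we have $a_n^\top\tilde\yb\to0$, so that $\Fc(\yb)\subset H(\xb)$. Conversely, for large $n$ let $L_n:=(F_n^\top F_n)^{-1}F_n^\top$. Then $L_nL_n^\top=(F_n^\top F_n)^{-1}\to0$ by Lemma~\ref{lem:sli}(b). Hence $c^\top L_n$, padded with zeros, is an AS for every $c\in\Rbb^q$, and
\[
c^\top L_n\yb^n=c^\top\xb+c^\top L_n\tilde\yb^n\to c^\top\xb .
\]
Thus $H(\xb)=\Fc(\yb)\subset H(\yb)$.
\end{IEEEproof}

\subsection{Stationary sequences}

Suppose now that $\E\yb(k)\yb(j)$ depends only on $k-j$. Let $H_k$ be the closed span of $\{\yb(s)\,;\,s\ge k\}$ and let $H_\infty:=\bigcap_kH_k$ be the {\em remote future}. The Wold decomposition is $\yb=\hat\yb+\check\yb$, where the purely deterministic part $\hat\yb$ is the projection of $\yb$ onto $H_\infty$.

We use two classical facts. First, $\hat\yb$ and $\check\yb$ are stationary and mutually orthogonal, and the spectral measure of the purely non-deterministic part $\check\yb$ has a density $S$ \cite{Roz}. Second, the Toeplitz covariance of $\check\yb$ is bounded on $\ell^2$ if and only if $S$ is essentially bounded \cite{HW}. When $\dim H_\infty<\infty$, the spectrum of $\hat\yb$ consists of finitely many lines. Then $S$ is also the {\em spectral density of $\yb$}, meaning the density of the absolutely continuous part of its spectral measure.

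\begin{theorem}\label{thm:stat}
Let $\yb$ be stationary with $\dim H_\infty<\infty$. Then $\yb$ has a GFA representation with $q$ factors if and only if its spectral density is essentially bounded and $\dim H_\infty=q$. In this case the representation is unique and internal, $F\xb=\hat\yb$, $\tilde\yb=\check\yb$, and $\Fc(\yb)=H_\infty$.
\end{theorem}
\begin{IEEEproof}
We first show that
\begin{equation}\label{cap}
\Dc\cap H_\infty=\{0\}.
\end{equation}
The shift $U\yb(k)=\yb(k+1)$ is an isometry which maps the finite-dimensional space $H_\infty$ into, and hence onto, itself. For $\zb\in H_\infty$ we have $\langle\yb(k),U^{-j}\zb\rangle=\langle\yb(k+j),\zb\rangle$. So if $\zb\in\Dc\cap H_\infty$, then $U^{-j}\zb\in\Dc\cap H_\infty$ and $\|CU^{-j}\zb\|_2\to0$ as $j\to\infty$. But $C$ is injective on $H(\yb)$, so $\|C\cdot\|_2$ is a norm on the finite-dimensional space $\Dc\cap H_\infty$. Hence $\|\zb\|=\|U^{-j}\zb\|\to0$, which proves \eqref{cap}.

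Suppose that $S$ is bounded and let $\xb$ be an orthonormal basis of $H_\infty$. Then $\hat\yb=F\xb$ with $F=\E\yb\xb^\top$. By \eqref{cap}, $F$ satisfies Lemma~\ref{lem:sli}(c), and by Lemma~\ref{lem:idio}, $\check\yb$ is idiosyncratic. So the Wold decomposition is a GFA representation with $\dim H_\infty$ factors. Proposition~\ref{prop:id} gives the last sentence of the theorem.

Conversely, let \eqref{rep} hold, so that $\Dc=H(\xb)^\perp$. An element of $H_k^\perp$ has a finitely supported loading vector and so lies in $\Dc$. Hence $H(\xb)\subset H_k$ for all $k$, that is, $H(\xb)\subset H_\infty$. By \eqref{cap}, no nonzero element of $H_\infty$ is orthogonal to $\xb$. Thus $H_\infty=H(\xb)$ has dimension $q$. Moreover $\check\yb=\tilde\yb$ is idiosyncratic, and so $S$ is bounded.
\end{IEEEproof}

The hypothesis $\dim H_\infty<\infty$ opens the statement of \cite[Theorem 5.2]{BP} but is not repeated in its second paragraph. It must be kept there, since the ``only if'' assertion is otherwise false.

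\begin{example}
Let $\tilde\yb$ be stationary with spectral density equal to $1$ on $|\omega|\le\pi/2$ and to $0$ elsewhere. Let $\yb(k)=\xb+\tilde\yb(k)$, where $\xb$ has unit variance and is orthogonal to $\tilde\yb$. This is a GFA representation with one factor. The logarithm of the density is not integrable, so $H_\infty=H(\yb)$ by the Kolmogorov--Szeg\H{o} criterion \cite{Roz}. This space is infinite-dimensional, because every $\Sigma_n$ is positive definite.
\end{example}

\section{Conclusions}

We have derived the representation theorem of GFA from the subspace $\Dc$ of random variables with square summable loadings. The eigenvalue condition forces the uniform bound \eqref{key} on $\Dc$, and the model is the orthogonal splitting of $\yb$ along $\Dc^\perp$ and $\Dc$. Uniqueness is linear algebra modulo $\ell^2$. For a stationary sequence with a GFA model, a finite-dimensional remote future coincides with $\Dc^\perp$, which accounts for the agreement with the Wold decomposition.

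\appendix

\subsection{Proof of Lemma~\ref{lem:idio}}

Let $K$ be the supremum of $\|a^\top\tilde\yb\|$ over finitely supported unit vectors $a$. Since $\|a^\top\tilde\yb\|^2$ is the quadratic form of the covariance, the covariance is bounded exactly when $K<\infty$, and its norm is then $K^2$.

If $K<\infty$, the inequality $\|a^\top\tilde\yb\|\le K\|a\|_2$ extends to all $a\in\ell^2$, so $\tilde\yb$ is idiosyncratic. Also $|a^\top\E\tilde\yb\zb|\le K\|a\|_2\|\zb\|$ for finitely supported $a$, whence $\E\tilde\yb\zb\in\ell^2$. If $K=\infty$, rescaling gives vectors $a_n$ with $\|a_n\|_2\to0$ and $\|a_n^\top\tilde\yb\|=1$, so $\tilde\yb$ is not idiosyncratic.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:sli}}

Let $q\ge1$ and $W_n:=F_n^\top F_n$. The numbers
\[
\lambda_q(F_nF_n^\top)=\lambda_q(W_n)=\min_{\|c\|_2=1}\|F_nc\|_2^2
\]
increase with $n$, and (b) clearly implies (c). If they are bounded by $M$, the compact sets $\{c:\|c\|_2=1,\ \|F_nc\|_2^2\le M\}$ are nonempty and nested. A common point violates (c).

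Under either (a) or (b), $W_n$ is invertible for large $n$. By the Schur complement formula, the $i$-th diagonal entry of $W_n^{-1}$ is $d_{i,n}^{-2}$. Taking the trace,
\[
\sum_{i=1}^q d_{i,n}^{-2}=\sum_{i=1}^q\lambda_i(W_n)^{-1}.
\]
Condition (a) says that the left side tends to zero, and (b) says that the right side does.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BS}
P.~Balazs and M.~Shamsabadi, ``An unbounded operator theory approach to lower frame and Riesz--Fischer sequences,'' arXiv:2310.02088.

\bibitem{BG}
M.~Barigozzi and P.~Gersing, ``There is no rotational indeterminacy in the approximate factor model,'' arXiv:2408.11676, version of December 2026.

\bibitem{BH}
M.~Barigozzi and M.~Hallin, ``The dynamic, the static, and the weak: Factor models and the analysis of high-dimensional time series,'' arXiv:2407.10653.

\bibitem{BP}
G.~Bottegal and G.~Picci, ``Modeling complex systems by Generalized Factor Analysis,'' arXiv:1301.2498.

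\bibitem{CR}
G.~Chamberlain and M.~Rothschild, ``Arbitrage, factor structure, and mean-variance analysis on large asset markets,'' {\em Econometrica}, vol.~51, pp.~1281--1304, 1983.

\bibitem{FL}
M.~Forni and M.~Lippi, ``The generalized dynamic factor model: Representation theory,'' {\em Econometric Theory}, vol.~17, pp.~1113--1141, 2001.

\bibitem{G}
P.~Gersing, {\em Reconciling the Theory of Factor Sequences}, Ph.D. thesis, TU Wien, 2023.

\bibitem{HW}
P.~Hartman and A.~Wintner, ``The spectra of Toeplitz's matrices,'' {\em Amer. J. Math.}, vol.~76, pp.~867--882, 1954.

\bibitem{HSSS}
S.~Hassi, Z.~Sebesty\'en, H.~S.~V. de~Snoo, and F.~H. Szafraniec, ``A canonical decomposition for linear operators and linear relations,'' arXiv:math/0611045.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, {\em Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\bibitem{Roz}
Yu.~A. Rozanov, {\em Stationary Random Processes}. Holden-Day, 1967.

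\bibitem{Simon}
B.~Simon, ``A canonical decomposition for quadratic forms with applications to monotone convergence theorems,'' {\em J. Funct. Anal.}, vol.~28, pp.~377--385, 1978.

\bibitem{TNH}
S.~Tavakoli, G.~Nisol, and M.~Hallin, ``Factor models for high-dimensional functional time series,'' arXiv:1905.10325.

\end{thebibliography}

\end{document}
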